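# A Short Proof of the Optimal Shrinkage Theorem for Ordered Random Effects

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guha, Roy, Malinovsky and Datta expressed the limiting optimal shrinkage factor for ordered random effects, its risk and two relative efficiencies through a Wasserstein distance. We give a short, self-contained proof of their theorem. A squared difference is written as an area, which turns the problem into one application of dominated convergence to sample proportions. The effects and the errors are independent iid sequences with finite positive variances. The fourth moment and smoothness conditions of the original theorem are not used. The same argument covers unequal error variances, provided that two averaged distribution functions converge and, for the last efficiency, that its formula is not $0/0$.

*Key words and phrases:* Dominated convergence, Linear predictor, Order statistics, Shrinkage, Wasserstein distance.

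## 1 Introduction

Consider the random effects model

$$y_i=\theta_i+\sigma_i\epsilon_i,\qquad i=1,\ldots,m. \tag{1}$$

The $\theta_i$ are iid with mean $\mu$ and variance $\sigma_\theta^2\in(0,\infty)$. The $\epsilon_i$ are iid with mean zero and variance one, independent of the $\theta_i$, and the $\sigma_i$ are positive constants. The aim is to predict the ordered effects $\theta_{(1)}\le\cdots\le\theta_{(m)}$, treating $\mu$ and the variances as known.

For $\sigma_i\equiv\sigma$, Malinovsky and Rinott (2010) studied the predictors

$$\theta_{(i)}(\lambda)=\lambda y_{(i)}+(1-\lambda)\mu. \tag{2}$$

With $\gamma=\sigma_\theta^2/(\sigma_\theta^2+\sigma^2)$, they placed the best $\lambda$ in $[\gamma,\sqrt\gamma]$ and conjectured that it tends to $\sqrt\gamma$. Guha, Roy, Malinovsky and Datta (2016, Theorem 1) found the true limit. The work lies in showing that the mean squared distance between two sorted, mutually dependent samples tends to the squared Wasserstein distance between their laws. Their proof expands this quantity around the population quantiles into three squared terms and three cross terms. These are controlled by a lemma that is proved in a supplement under fourth moment and smoothness conditions.

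That proof can be shortened by using the triangle inequality and quoting the mean square Wasserstein consistency of an empirical distribution, which holds under finite variance (Bobkov and Ledoux, 2019; see Bickel and Freedman, 1981, for almost sure consistency). The difficulty then sits in the quoted theorem. Its usual proof combines almost sure weak convergence, the strong law for second moments, a characterization of Wasserstein convergence, and a passage from almost sure to mean convergence. It can also be derived by bounding the distance by a weighted integral of the error in the empirical distribution function.

Sorted pairs have been studied in other settings too. Baker (2008) drew a common random rank from two independent samples. Lin and Huang (2010) and Dou, Kuriki and Lin (2013) studied the limiting correlation and law of the resulting pair. Bairamov and Bayramoglu (2013) and Huang, Dou, Kuriki and Lin (2013) treated dependent samples. Fissler and Pohle (2023, Proposition C.1) used the Glivenko–Cantelli theorem to find the limit of the empirical law of sorted pairs. Boïté, Delon and Nadjahi (2026) proved convergence of the expected transport cost between independent samples in $\mathbb R^d$ with a finite moment of order greater than two.

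Our proof does not pass through one-sample consistency. We write the two-sample distance exactly as a double integral of sample proportions and take the limit under the integral sign. This integral formula, (5) below, is known. It appears in Bobkov and Ledoux (2019, Chapter 2) and is a relative of the covariance formula of Hoeffding (1940). We reprove it in a few lines. Our contribution is the observation that it gives the whole theorem directly, with no convergence of quantiles, no triangle inequality for the Wasserstein metric, no strong law and no weak convergence theory. The only limit theorem used is dominated convergence.

## 2 Limits of the optimal shrinkage predictor

For distribution functions $A$ and $B$, let $A^{-1}(u)=\inf\{x:A(x)\ge u\}$ and

$$W^2(A,B)=\int_0^1\{A^{-1}(u)-B^{-1}(u)\}^2\,du .$$

Define

$$\gamma_i=\frac{\sigma_\theta^2}{\sigma_\theta^2+\sigma_i^2},\qquad w_i=\frac{\theta_i-\mu}{\sigma_\theta},\qquad z_i=\frac{y_i-\mu}{\sqrt{\sigma_\theta^2+\sigma_i^2}}=\sqrt{\gamma_i}\,w_i+\sqrt{1-\gamma_i}\,\epsilon_i .$$

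Let $G^*$ be the distribution function of $w_i$. Let $F_m^*$ and $G_m^*$ be the empirical distribution functions of the $z_i$ and the $w_i$.

### 2.1 Equal error variances

Suppose $\sigma_i\equiv\sigma$. Let $F^*$ be the distribution function of $z_i$, and write $W=W(F^*,G^*)$. The risk of (2) is

$$R_m(\lambda)=m^{-1}E\sum_{i=1}^m\{\theta_{(i)}-\theta_{(i)}(\lambda)\}^2,$$

and $\lambda_m^*$ denotes its minimizer. The relative efficiencies are

$$RE_m^{(1)}(\lambda)=R_m(\sqrt\gamma)/R_m(\lambda),\qquad RE_m^{(2)}(\lambda)=R_m(\gamma)/R_m(\lambda).$$

The following is Theorem 1 of Guha et al. (2016), without their conditions (A1) and (A2).

**Theorem 1.** *Under model (1) with $\sigma_i\equiv\sigma$, as $m\to\infty$,*

$$\begin{aligned}
\lambda_m^*&\to\lambda^*=\sqrt\gamma\,(1-W^2/2),\\
R_m(\lambda^*)&\to\sigma_\theta^2\,(W^2-W^4/4),\\
RE_m^{(1)}(\lambda^*)&\to(1-W^2/4)^{-1},\\
RE_m^{(2)}(\lambda^*)&\to1+\frac{(1-W^2/2-\sqrt\gamma)^2}{1-(1-W^2/2)^2}.
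\end{aligned}$$

*The last limit is $+\infty$ when $W=0$.*

**Remark 1.** The proof also gives finite sample information in this model. For every $m$ we have $\gamma\le\lambda_m^*\le\lambda^*\le\sqrt\gamma$. If $\kappa=Ez_1^4+Ew_1^4$ is finite, then $\lambda^*-\lambda_m^*\le4\sqrt{2\kappa\gamma}\;m^{-1/4}$. We do not claim that this rate is sharp.

### 2.2 Unequal error variances

For general $\sigma_i$, take the predictors $\theta_{(i)}(\lambda)=\mu+\lambda z_{(i)}$, and define $R_m$ and $\lambda_m^*$ from them as before. Let $R_m^{(2)}$ be the risk of the sorted values of $\gamma_iy_i+(1-\gamma_i)\mu$, and set

$$RE_m^{(1)}(\lambda)=R_m(\sigma_\theta)/R_m(\lambda),\qquad RE_m^{(2)}(\lambda)=R_m^{(2)}/R_m(\lambda).$$

Let $K_m^*$ be the empirical distribution function of the $\sqrt{\gamma_i}\,z_i$. We assume:

- (B) There are distribution functions $F^*$ and $K^*$ such that $EF_m^*(s)\to F^*(s)$ and $EK_m^*(s)\to K^*(s)$ at their respective continuity points.

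By bounded convergence, (B) holds if $F_m^*$ and $K_m^*$ converge weakly to $F^*$ and $K^*$, almost surely or in probability. It is therefore implied by condition (A3) of Guha et al. (2016), and the next result contains their Theorem 3.

**Theorem 2.** *Under model (1) and (B), with $W=W(F^*,G^*)$, as $m\to\infty$,*

$$\begin{aligned}
\lambda_m^*&\to\lambda^*=\sigma_\theta(1-W^2/2),\\
R_m(\lambda^*)&\to\sigma_\theta^2\{1-(1-W^2/2)^2\},\\
RE_m^{(1)}(\lambda^*)&\to(1-W^2/4)^{-1},\\
RE_m^{(2)}(\lambda^*)&\to\frac{W^2(K^*,G^*)}{1-(1-W^2/2)^2}.
\end{aligned}$$

*The last limit is $+\infty$ when $W=0<W(K^*,G^*)$. When both distances vanish, its formula is undefined and nothing is asserted about $RE_m^{(2)}$.*

## 3 Conclusion

The risk of a linear shrinkage predictor of the ordered effects is a quadratic with one unknown coefficient, the mean squared distance between two sorted samples. This coefficient is an integral whose integrand involves the data only through four sample proportions. Each proportion converges on its own, so the dependence between the samples plays no part in the limit. Ties, atoms and gaps in the support need no separate treatment.

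## Appendix

### Proof of Theorem 1

An average of $m$ independent indicators has variance at most $1/(4m)$. Hence, for every $s$,

$$E|F_m^*(s)-F^*(s)|\le\frac1{2\sqrt m},\qquad E|G_m^*(s)-G^*(s)|\le\frac1{2\sqrt m}. \tag{3}$$

Lemma 1 below, with $V=|z_1|+|w_1|$, then gives

$$D_m:=m^{-1}E\sum_{i=1}^m(z_{(i)}-w_{(i)})^2\to W^2 .$$

The rest is algebra. Sorting preserves sums of squares, and $Ez_i^2=Ew_i^2=1$. Thus

$$\rho_m:=m^{-1}E\sum_{i=1}^m z_{(i)}w_{(i)}=1-D_m/2\;\to\;\rho:=1-W^2/2,$$

and, with $a=\lambda/\sqrt\gamma$,

$$R_m(\lambda)=\sigma_\theta^2\,m^{-1}E\sum_{i=1}^m(w_{(i)}-az_{(i)})^2=\sigma_\theta^2\{1-\rho_m^2+(a-\rho_m)^2\}. \tag{4}$$

So $\lambda_m^*=\sqrt\gamma\,\rho_m\to\lambda^*$. Taking $a=\rho$, $1$ and $\sqrt\gamma$ in (4) gives

$$\frac{R_m(\lambda^*)}{\sigma_\theta^2}\to1-\rho^2,\qquad
\frac{R_m(\sqrt\gamma)}{\sigma_\theta^2}\to2(1-\rho),\qquad
\frac{R_m(\gamma)}{\sigma_\theta^2}\to1-\rho^2+(\rho-\sqrt\gamma)^2 .$$

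The first of these is the stated risk limit, since $1-\rho^2=W^2-W^4/4$.

It remains to take ratios. They are defined because $R_m(\lambda)\ge\sigma_\theta^2E(\bar w-a\bar z)^2>0$, where the bars denote sample means. Indeed, $\bar w-a\bar z$ equals $\bar w$ if $a=0$, and has an independent noise component otherwise. Also, the rearrangement inequality gives $\rho_m\ge m^{-1}\sum_iEz_iw_i>0$, so $0\le\rho\le1$.

If $W>0$, then $1-\rho^2>0$, and division gives both efficiency limits, the first being $2/(1+\rho)=(1-W^2/4)^{-1}$. If $W=0$, then $\lambda^*=\sqrt\gamma$, so $RE_m^{(1)}(\lambda^*)=1$ for every $m$. In that case $R_m(\lambda^*)\to0$ while $R_m(\gamma)\to\sigma_\theta^2(1-\sqrt\gamma)^2>0$, so $RE_m^{(2)}(\lambda^*)\to\infty$. □

The lemma used above allows arbitrary dependence among its random variables.

**Lemma 1.** *Let $A_m$ and $B_m$ be the empirical distribution functions of random variables $a_1,\ldots,a_m$ and $b_1,\ldots,b_m$. Suppose that*

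*(i) for some distribution functions $A$ and $B$, $E|A_m(s)-A(s)|\to0$ and $E|B_m(s)-B(s)|\to0$ for almost every $s$;*

*(ii) for some $V\ge0$ with $EV^2<\infty$, both $P(|a_i|\ge r)$ and $P(|b_i|\ge r)$ are at most $P(V\ge r)$, for all $i$ and $r$.*

*Then $m^{-1}E\sum_{i=1}^m(a_{(i)}-b_{(i)})^2\to W^2(A,B)$.*

*Proof.* For real $x$ and $y$, the set of $(s,t)$ with $x\le s<t<y$ or $y\le s<t<x$ is a triangle of area $(x-y)^2/2$. Put $x=A^{-1}(u)$ and $y=B^{-1}(u)$. For $s<t$, the two alternatives become $B(t)<u\le A(s)$ and $A(t)<u\le B(s)$. Integrating over $u\in(0,1)$, we obtain from Tonelli's theorem

$$W^2(A,B)=2\iint_{s<t}h(s,t)\,ds\,dt,\qquad h(s,t)=\{A(s)-B(t)\}_++\{B(s)-A(t)\}_+ . \tag{5}$$

This holds for any two distribution functions. Apply it to $A_m$ and $B_m$, call the integrand $h_m$, and take expectations. Since $A_m^{-1}=a_{(i)}$ and $B_m^{-1}=b_{(i)}$ on $((i-1)/m,\,i/m]$,

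$$m^{-1}E\sum_{i=1}^m(a_{(i)}-b_{(i)})^2=2\iint_{s<t}Eh_m(s,t)\,ds\,dt. \tag{6}$$

The map $x\mapsto x_+$ is 1-Lipschitz, so (i) gives $Eh_m\to h$ almost everywhere.

For a dominating function, let $r=\max(-s,t)$. Then

$$h_m\le A_m(-r)+B_m(-r)\ \text{ if } s=-r,\qquad h_m\le\{1-A_m(r)\}+\{1-B_m(r)\}\ \text{ if } t=r. \tag{7}$$

In both cases (ii) gives $Eh_m\le2P(V\ge r)$. The triangle $-V\le s<t\le V$ has area $2V^2$, so this bound has integral $4EV^2<\infty$ over $s<t$. By dominated convergence, (6) tends to (5). □

### Proof of Theorem 2

The variables $z_i$ are independent, so $E|F_m^*(s)-F^*(s)|\le1/(2\sqrt m)+|EF_m^*(s)-F^*(s)|$. The same bound holds for $K_m^*$ and $G_m^*$. A distribution function has at most countably many jumps, so (B) gives condition (i) of Lemma 1.

Each of $|w_i|$, $|z_i|$ and $\sqrt{\gamma_i}\,|z_i|$ is at most $|w_i|+|\epsilon_i|$. Hence (ii) holds with $V=|w_1|+|\epsilon_1|$. Since $\gamma_iy_i+(1-\gamma_i)\mu=\mu+\sigma_\theta\sqrt{\gamma_i}\,z_i$, two applications of the lemma give

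$$D_m\to W^2,\qquad R_m^{(2)}\to\sigma_\theta^2\,W^2(K^*,G^*).$$

We still have $Ez_i^2=Ew_i^2=1$, so (4) holds with $a=\lambda/\sigma_\theta$. Thus $\lambda_m^*=\sigma_\theta\rho_m\to\lambda^*$, $R_m(\lambda^*)\to\sigma_\theta^2(1-\rho^2)$ and $R_m(\sigma_\theta)\to2\sigma_\theta^2(1-\rho)$.

As before, $R_m(\lambda)>0$ and $0\le\rho\le1$, and the efficiency limits follow by division. When $W=0$ we have $\lambda^*=\sigma_\theta$, so $RE_m^{(1)}(\lambda^*)=1$, and $RE_m^{(2)}(\lambda^*)\to\infty$ if $W(K^*,G^*)>0$. □

### Proof of Remark 1

Take $a_i=z_i$ and $b_i=w_i$ in Lemma 1. Convexity of $x_+$ gives $Eh_m\ge h$, so $D_m\ge W^2$. The rearrangement inequality gives $\rho_m\ge Ez_1w_1=\sqrt\gamma$. Hence $\sqrt\gamma\le\rho_m\le\rho\le1$, and multiplying by $\sqrt\gamma$ gives the first claim.

Next, (3) gives $Eh_m-h\le2m^{-1/2}$, while (7) and Markov's inequality give $Eh_m\le\kappa r^{-4}$. The area element on $s<t$ is $4r\,dr$, so

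$$D_m-W^2\le8\int_0^\infty r\min(2m^{-1/2},\kappa r^{-4})\,dr=8\sqrt{2\kappa}\;m^{-1/4}.$$

Finally, $\lambda^*-\lambda_m^*=\sqrt\gamma\,(D_m-W^2)/2$. □
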